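\documentclass[reqno,a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\vol}{vol}

\begin{document}

\title{Dimension Collapse of Bayesian Wasserstein Barycenters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Bayesian Wasserstein barycenter is known to have smaller variance than the Bayesian model average. We show that for random measures with $N$ atoms and uniform Dirichlet weights it loses dimension as well. If the atoms are drawn from a Gaussian law on $\R^d$, $d\ge2$, the barycenter is unique and its support spans exactly the first $k$ principal axes. The number $k$ is at least two, and is bounded on both sides in terms of reverse water-filling levels at rates of order $\log N$. For a power-law spectrum, $k$ is of order $\min(d,\log N)$. For log-concave base measures the support is a Lipschitz graph over the leading axes. We prove a similar result for the barycenter of the Bayesian bootstrap posterior: for $n$ log-concave observations with covariance eigenvalues $i^{-2}$, it has no atoms and, with high probability, Hausdorff dimension $O(\log^2n)$, whatever $d$. These barycenters are also the minimizers of the minibatch optimal transport loss, which therefore collapse in the same way.
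\end{abstract}

\maketitle

\section*{Introduction}

A prior or posterior law $\Gamma$ on a space of models describes a random probability measure, and one often needs a single distribution to represent it. The classical choice is the Bayesian model average (BMA) $\int m\,\Gamma(dm)$. Backhoff-Veraguas, Fontbona, Rios and Tobar \cite{BFRT} proposed to use instead a minimizer $\hat m$ of
\begin{equation}\label{eq:V}
V(\nu):=\int W_2^2(\nu,m)\,\Gamma(dm),
\end{equation}
that is, a population Wasserstein barycenter \cite{AC,LGL}. When $\Gamma$ is a posterior, they call it the Bayesian Wasserstein barycenter (BWB). Their main structural comparison of the two choices is that the barycenter is less spread out: it is smaller than the BMA in convex order. They work with models that have densities, in which case the barycenter has a density too \cite{AC,KP,Ma}.

Many basic priors and posteriors of nonparametric statistics are concentrated on discrete models \cite{GvdV}, and these regularity theorems say nothing about them. Finitely many finitely supported measures have finitely supported barycenters \cite{ABM}. When the weights are continuously distributed, however, one may expect averaging to produce a density, and on the line it does (Example \ref{ex:line}). The purpose of this work is to show that the picture in high dimension is very different. The variance reduction found in \cite{BFRT} can be \emph{total} in all but a few directions.

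More precisely, we consider the random measure $\sum_{j\le N}w_j\delta_{Y_j}$, with $w$ uniformly distributed on the simplex. If the $Y_j$ are the observed data, its law is the Bayesian bootstrap posterior. If they are independent with law $\rho$, it is the finite Dirichlet prior with model average $\rho$. Let $\rho$ be a centered Gaussian law on $\R^d$, $d\ge2$, with covariance eigenvalues $\lambda_1\ge\dots\ge\lambda_d>0$. Our main result, Theorem \ref{thm:gauss}, states that the support of the barycenter of this prior spans exactly the first $k\ge2$ principal axes, where
\[
\#\{i:\lambda_i>C\theta_+\}\ \le\ k\ \le\ \#\{i:\lambda_i\ge c\,\theta_-\}.
\]
Here $c,C$ are universal, and $\theta_\pm$ are the reverse water-filling levels of rate--distortion theory \cite[Section 10.3]{CT} determined by
\begin{equation}\label{eq:water}
\frac12\sum_{i\ge1}\log_+\frac{\lambda_i}{\theta_+}=\log N,\qquad
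\frac12\sum_{i\ge2}\log_+\frac{\lambda_i}{\theta_-}=3\log N .
\end{equation}
If $\lambda_i=i^{-\beta}$ with $\beta>0$, then $k$ is of order $\min(d,\log N)$. The remaining coordinates of the barycenter vanish identically, although the BMA has a smooth positive density and \eqref{eq:V} contains no penalty or constraint.

In Section \ref{sec:dirichlet} we express $V$ as the expected cost of matching the atoms with $N$ independent draws from $\nu$. The formula rests on a counting lemma from the theory of matching fields \cite{SZ,BZ,LS}. It identifies our barycenters with the minimizers of two objectives in common use: the minibatch transport loss \cite{Fatras}, and the quadratic version of the minimum expected Wasserstein criterion \cite{BJGR}. The minibatch loss is known to be biased \cite{Bellemare}. Our results describe the form this bias takes. For a Gaussian target with a power-law spectrum, the unconstrained minimizer has a density only if the batch size is exponential in $d$.

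Section \ref{sec:first} establishes uniqueness, the absence of atoms, and a second-order optimality condition. In Section \ref{sec:bootstrap} we apply them to the BWB of the Bayesian bootstrap. Given enough spectral decay, it is carried by a Lipschitz graph of dimension polylogarithmic in the sample size. For affinely independent data it is always singular, even relative to their affine hull. Recent work on random discrete measures has addressed other questions, such as contraction of Dirichlet posteriors in Wasserstein distance \cite{PSY} and the bias of barycenters of sparsely sampled distributions on the line \cite{PSWG}. We know of no earlier result on the dimension of these barycenters.

Section \ref{sec:prior} treats random atoms and proves the main result. The closest precedents are of two kinds. Entropic regularization shrinks Gaussian barycenters and soft-thresholds the spectrum of linear generators \cite{JCG,Reshetova}; in those works the threshold comes from an explicit penalty. Minimizers of pair interaction energies can have lower-dimensional support \cite{BCLR,MRS}, and from \cite{BCLR} we take the idea of testing second-order optimality at points of the support. Our energy is an $N$-body one, and the main task is to control it with constants that involve $N$ only through \eqref{eq:water}.

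\medskip
{\bf Notation:}
\begin{itemize}
\item Barycenters minimize \eqref{eq:V} over all probability measures on $\R^d$ with finite second moment. We write $K$ for the support of the barycenter under discussion.
\item A measure and its Lebesgue density are denoted by the same letter. We put $[N]=\{1,\dots,N\}$, and $\omega_k$ is the volume of the unit ball of $\R^k$.
\item The letters $c,C$ stand for positive universal constants, which may change from line to line. They depend neither on $d$ nor on $N$.
\item A set $K$ is a \emph{Lipschitz graph over} a subspace $E$ if $|z-z'|\le L|P_E(z-z')|$ for some $L$ and all $z,z'\in K$, where $P_E$ is the orthogonal projection. Its Hausdorff dimension $\dim_HK$ is then at most $\dim E$.
\end{itemize}

\section{Dirichlet laws on model space}\label{sec:dirichlet}

\begin{definition}\label{def:dir}
Let $N\ge2$, and let $Y=(Y_1,\dots,Y_N)$ be square-integrable random points of $\R^d$ which are a.s.\ distinct. Let $w$ be independent of $Y$ and uniform on the simplex, that is, Dirichlet$(1,\dots,1)$. The \emph{Dirichlet law with atoms $Y$} is the law of $\sum_jw_j\delta_{Y_j}$.
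\end{definition}

Such a law has a barycenter by \cite[Theorem 2]{LGL}. We are interested in two cases.

\begin{example}
If $N=n$ and $Y$ is a fixed list of distinct observations $D=(x_1,\dots,x_n)$, we obtain the Bayesian bootstrap posterior $\Pi_n$ of Rubin \cite{Rubin}. It is the limit of Dirichlet process posteriors as the prior mass tends to zero. Its BMA is the empirical measure.
\end{example}

\begin{example}
If the $Y_j$ are independent with a common density $\rho$, we obtain the finite Dirichlet prior $\Gamma_{N,\rho}$, a standard prior for mixing measures \cite{RG}. Its BMA is $\rho$.
\end{example}

\begin{example}\label{ex:line}
When $d=1$, the barycenter is obtained by averaging quantile functions. The partial sums of $w$ are distributed as uniform order statistics, so its quantile function is
\[
u\mapsto\sum_{j=1}^N\EE[Y_{(j)}]\binom{N-1}{j-1}u^{j-1}(1-u)^{N-j},
\]
where $Y_{(1)}<\dots<Y_{(N)}$ are the ordered atoms. This polynomial has positive derivative on $[0,1]$. Hence the barycenter has a smooth density on an interval.
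\end{example}

\subsection{A sampling formula}
Fix distinct points $a_1,\dots,a_N\in\R^d$, and write
\[
A(z_1,\dots,z_N;a):=\max_\sigma\sum_{l=1}^Nz_l\cdot a_{\sigma(l)},
\]
the maximum being over permutations. Given a list $S$ of $N-1$ points, let $b_j(S)$ be the analogous maximum over matchings of $S$ with $(a_i)_{i\ne j}$. Then
\begin{equation}\label{eq:insert}
A(z,S;a)=\max_j\{z\cdot a_j+b_j(S)\}.
\end{equation}
The \emph{cell} $C_j(S)$ is the closed polyhedron of points $z$ at which $j$ attains this maximum.

Call $z_1,\dots,z_L$ \emph{generic} if the sums $\sum_lz_l\cdot a_{f(l)}$ are different for different maps $f:[L]\to[N]$. We identify a subset of $[L]$ with the corresponding points. The next lemma is the bijection between Chow covectors of a coherent matching field and lattice points of a simplex; see \cite{SZ,BZ,LS}. A short proof is given in Appendix \ref{app:count}.

\begin{lemma}\label{lem:count}
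Let $z_1,\dots,z_L$ be generic, with $L\ge N$. For $S\subseteq[L]$ of size $N-1$, put $\kappa_j(S)=\#\{l\notin S:z_l\in C_j(S)\}$. Then $S\mapsto\kappa(S)$ is a bijection onto the set of vectors in $\mathbb Z_{\ge0}^N$ with sum $L-N+1$.
\end{lemma}

\begin{proposition}\label{prop:sampling}
Let $Z_1,Z_2,\dots$ be independent with law $\nu$, which has a finite second moment, and let $S=(Z_2,\dots,Z_N)$.
\begin{itemize}
\item[a)] If $\nu$ has a density, then $(\nu(C_j(S)))_{j\le N}$ is uniform on the simplex.
\item[b)] Let $Y$ be as in Definition \ref{def:dir} and independent of the $Z_l$. For the Dirichlet law with atoms $Y$,
\begin{equation}\label{eq:sampling}
\begin{split}
V(\nu)&=\EE\,W_2^2\Big(\frac1N\sum_{l\le N}\delta_{Z_l},\frac1N\sum_{j\le N}\delta_{Y_j}\Big)\\
&=\int|z|^2\nu(dz)+\frac1N\sum_j\EE|Y_j|^2-\frac2N\,\EE A(Z_1,\dots,Z_N;Y).
\end{split}
\end{equation}
\end{itemize}
\end{proposition}

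\begin{proof}
a) The points $Z_1,\dots,Z_L$ are a.s.\ generic. By exchangeability and Lemma \ref{lem:count}, $\kappa(\{2,\dots,N\})$ is uniform on the nonnegative integer vectors with sum $L-N+1$. Divide by $L$ and let $L\to\infty$. The law converges to the uniform law on the simplex, and the vector converges a.s.\ to $(\nu(C_j(S)))_j$.

b) The second equality follows by expanding squares. For the first we may condition on $Y=a$. The square roots of both sides are $1$-Lipschitz in $\nu$ for $W_2$, so we may also assume that $\nu$ has a density. By a), we can take $w_j=\nu(C_j(S))$. The map $T_S$ equal to $a_j$ on $C_j(S)$ is the gradient of the convex function \eqref{eq:insert}. It is therefore an optimal map from $\nu$ to $\sum_jw_j\delta_{a_j}$, and $V(\nu)=\EE|Z_1-T_S(Z_1)|^2$. Now $T_S(Z_1)$ is the partner of $Z_1$ in the optimal matching of $Z_1,\dots,Z_N$ with $a$. Exchangeability gives the claim.
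\end{proof}

\begin{remark}
For $\Gamma_{N,\rho}$, the first expression in \eqref{eq:sampling} is the minibatch transport loss between $\nu$ and $\rho$ with batch size $N$. Every statement below about the barycenter of $\Gamma_{N,\rho}$ is thus also a statement about the minimizer of that loss.
\end{remark}

\section{Barycenters of Dirichlet laws: first properties}\label{sec:first}

\subsection{Optimality and uniqueness}
Let $\hat m$ be a barycenter of the Dirichlet law with atoms $Y$. From now on $Z_2,\dots,Z_N$ are independent with law $\hat m$, and independent of $Y$. For $z\in\R^d$, write as in \eqref{eq:insert}
\[
\varphi(z):=A(z,Z_2,\dots,Z_N;Y)=\max_j\{z\cdot Y_j+b_j\}.
\]
Let $I$ be the smallest maximizing index, so that $z$ is matched to $Y_I$. Define
\[
\gamma_j:=\varphi(z)-z\cdot Y_j-b_j,\qquad \gamma:=\min_{j\ne I}\gamma_j,\qquad p_z(s):=\PP(\gamma\le s),
\]
and let $J\ne I$ be the smallest index with $\gamma_J=\gamma$. Thus $\gamma_j$ is the value lost by forcing $z$ to be matched to $Y_j$, and $p_z(s)$ is the probability of a near tie. All these objects depend on $z$.

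\begin{lemma}\label{lem:opt}
Let $z\in K$. Then $z=\EE Y_I$, and for all $h\in\R^d$,
\begin{equation}\label{eq:opt}
\EE\max_j\{h\cdot(Y_j-Y_I)-\gamma_j\}\le\tfrac12|h|^2,
\end{equation}
with equality if $z+h\in K$. In particular $K$ is bounded.
\end{lemma}

\begin{proof}
Put $G=\EE\varphi$, a Lipschitz function. By \eqref{eq:sampling}, $V((1-t)\hat m+t\delta_x)$ is a polynomial in $t$. Its derivative at $0$ is nonnegative, which reads
\[
|x|^2-2G(x)\ge\int\big(|x'|^2-2G(x')\big)\,\hat m(dx')\qquad(x\in\R^d).
\]
Equality must hold $\hat m$-a.e., hence on $K$. For $z\in K$ we get $G(z+h)-G(z)\le h\cdot z+\frac12|h|^2$, with equality if $z+h\in K$. On the other hand,
\[
G(z+h)-G(z)=\EE\max_j\{h\cdot Y_j-\gamma_j\}\ge h\cdot\EE Y_I.
\]
Letting $h\to0$ gives $z=\EE Y_I$, and \eqref{eq:opt} follows. Finally, $|z|\le\EE\max_j|Y_j|$.
\end{proof}

The maximum in \eqref{eq:opt} is nonnegative, since the term $j=I$ is zero.

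\begin{proposition}\label{prop:unique}
A barycenter of a Dirichlet law has no atoms. It is unique for $\Pi_n$, and for $\Gamma_{N,\rho}$ when $\rho$ is a log-concave density.
\end{proposition}

\begin{proof}
Suppose $\hat m(\{z\})>0$. With positive probability $Z_2=\dots=Z_N=z$, and then $I=1$ and all $\gamma_j$ vanish. Choose $h$ with $\PP(h\cdot(Y_2-Y_1)>0)>0$. The left side of \eqref{eq:opt} at $th$ is at least a positive multiple of $t$, which is impossible for small $t>0$.

Let $\nu_0,\nu_1$ be barycenters, with midpoint $\bar\nu=(\nu_0+\nu_1)/2$. Since $W_2^2(\cdot,m)$ is convex,
\begin{equation}\label{eq:affine}
W_2^2(\bar\nu,m)=\tfrac12W_2^2(\nu_0,m)+\tfrac12W_2^2(\nu_1,m)
\end{equation}
for almost every $m=\sum_jw_j\delta_{Y_j}$. By continuity, for almost every value $a$ of $Y$ this holds for all $w$. Fix such an $a$.

For Lebesgue-a.e.\ $b\in\R^N$, the function $\max_j\{z\cdot a_j+b_j\}$ is differentiable $\bar\nu$-a.e. Its gradient $T$ then induces the unique optimal plan from $\bar\nu$ to the image $m$ of $\bar\nu$ under $T$. By \eqref{eq:affine}, the average of optimal plans from $\nu_0$ and $\nu_1$ to $m$ is optimal. Both plans are therefore induced by $T$. It follows that $\nu_0$ and $\nu_1$ give the same mass to
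\[
\{z:\ z\cdot(a_j-a_N)\le b_N-b_j\text{ for all }j<N\}.
\]
As $b$ varies, we see that $(z\cdot(a_j-a_N))_{j<N}$ has the same law under $\nu_0$ and $\nu_1$.

For $\Pi_n$, both measures live on the convex hull of $D$ by Lemma \ref{lem:opt}. This vector determines $z$ on that hull, so $\nu_0=\nu_1$. For $\Gamma_{N,\rho}$, the support of $Y_1-Y_N$ contains a ball around $0$. The characteristic functions of $\nu_0$ and $\nu_1$ thus agree on a dense set of lines through $0$, hence everywhere.
\end{proof}

Inequality \eqref{eq:opt} forbids frequent near ties between well separated atoms.

\begin{lemma}\label{lem:gap}
Let $P$ be an orthogonal projection of rank $k$, and let $r,s>0$. For all $z\in K$,
\[
\PP\big(\gamma\le s,\ |P(Y_J-Y_I)|\ge r\big)\le\frac{7ks}{r^2}.
\]
\end{lemma}

\begin{proof}
Average \eqref{eq:opt} over $h=(s/r)\xi$, where $\xi$ is an independent standard Gaussian vector in the range of $P$. The right side becomes $ks^2/(2r^2)$. The maximum on the left is at least $(h\cdot(Y_J-Y_I)-\gamma)_+$. On the event in question, its average over $\xi$ is at least $s\,\EE(\xi_1-1)_+\ge s/14$, with $\xi_1$ standard normal.
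\end{proof}

\subsection{Log-concave laws}
The following framework is adopted whenever a measure $\rho$ appears. Centering is no restriction, since barycenters commute with translations.

\begin{assumption}\label{ass}
We have $d\ge2$, and $\rho$ is a log-concave density on $\R^d$ with mean zero and covariance $\Sigma$. The eigenvalues of $\Sigma$ are $\lambda_1\ge\dots\ge\lambda_d>0$, with orthonormal eigenvectors $e_1,\dots,e_d$.
\end{assumption}

We write $E_k$ for the span of $e_1,\dots,e_k$, $P_k$ for the projection onto $E_k$, and $|v|_\Sigma=(v\cdot\Sigma v)^{1/2}$. We set $\lambda_{d+1}=0$. The solutions of \eqref{eq:water} are
\[
\theta_+(N)=\max_{1\le k\le d}\Big(\frac{\lambda_1\cdots\lambda_k}{N^2}\Big)^{1/k},\qquad
\theta_-(N)=\max_{2\le k\le d}\Big(\frac{\lambda_2\cdots\lambda_k}{N^6}\Big)^{1/(k-1)}.
\]

\begin{example}\label{ex:levels}
Let $\lambda_i=i^{-\beta}$ with $\beta>0$. Since $k!\ge(k/e)^k$,
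\[
\theta_+(N)\le\max_k\,(e/k)^\beta N^{-2/k}\le C_\beta(\log N)^{-\beta}.
\]
If $k:=\lceil\log N\rceil+1\le d$, then also $\theta_-(N)\ge e^{-6}\lambda_k\ge c_\beta(\log N)^{-\beta}$.
\end{example}

The next estimates follow from known facts on log-concave measures; see Appendix \ref{app:logconcave}.

\begin{lemma}\label{lem:lc}
Suppose Assumption \ref{ass} holds.
\begin{itemize}
\item[a)] For each $N\ge2$ there are $k\in[d]$ and $r>0$, with $k/r^2\le C/\theta_-(N)$, such that for all $y_0\in\R^d$, $v\ne0$, $t\in\R$ and $s\in(0,\infty]$,
\[
\rho\big(y:\ |P_k(y-y_0)|\le r,\ |v\cdot y-t|\le s\big)\le\frac1{40N^3}\min\Big(1,\frac s{|v|_\Sigma}\Big).
\]
\item[b)] For all $h,v\ne0$, $t\in\R$ and $\tau\ge0$,
\[
\int_{\{|h\cdot y|>\tau|h|_\Sigma\}}\big(2|h\cdot y|-|v\cdot y-t|\big)_+\,\rho(dy)\le Ce^{-c\tau}\,\frac{|h|_\Sigma^2}{|v|_\Sigma}.
\]
\end{itemize}
\end{lemma}

\section{The BWB of the Bayesian bootstrap}\label{sec:bootstrap}

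In this section $\hat m$ is the barycenter of the posterior $\Pi_n$ given distinct data $D=(x_1,\dots,x_n)$, $n\ge2$. We start with a deterministic statement.

\begin{proposition}\label{prop:det}
Let $P$ be an orthogonal projection of rank $k$ with $|P(x_i-x_j)|\ge r>0$ for all $i\ne j$.
\begin{itemize}
\item[a)] For $z\in K$ and $t>0$ we have $\hat m(B(z,t))\le7k\diam(D)\,t/r^2$. In particular $\dim_HK\ge1$.
\item[b)] If $Q$ is an orthogonal projection with $|Q(x_i-x_j)|^2\le r^2/(28k)$ for all $i,j$, then $K$ is a Lipschitz graph over $\ker Q$.
\end{itemize}
\end{proposition}

\begin{proof}
Lemma \ref{lem:gap} gives $p_z(s)\le7ks/r^2$. If $|Z_2-z|\le t$, exchanging the partners of $z$ and $Z_2$ shows that $\gamma\le t\diam(D)$. This proves the bound in a), and the mass distribution principle gives the dimension.

For b), let $z,z+h\in K$ and $M=\max_{i,j}|h\cdot(x_i-x_j)|$. By the equality case of \eqref{eq:opt},
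\[
\tfrac12|h|^2\le\EE(M-\gamma)_+=\int_0^Mp_z(s)\,ds\le\frac{7kM^2}{2r^2}.
\]
Since $M\le\diam(D)\,|h-Qh|+r|h|/\sqrt{28k}$, we obtain $|h|\le2\sqrt{7k}\,r^{-1}\diam(D)\,|h-Qh|$.
\end{proof}

\begin{theorem}\label{thm:bootstrap}
Let $x_1,\dots,x_n$ be independent with law $\rho$ satisfying Assumption \ref{ass}. Let $q\in[d]$ be such that
\begin{equation}\label{eq:q}
\sum_{i>q}\lambda_i+\lambda_{q+1}(\log n)^2\le c\,\theta_-(n),
\end{equation}
where $c$ is a sufficiently small universal constant. Then, with probability at least $1-2/n$, the support of the BWB is a Lipschitz graph over $E_q$.
\end{theorem}

\begin{proof}
Take $k,r$ from Lemma \ref{lem:lc} a) with $N=n$. By that lemma with $s=\infty$ and a union bound, $|P_k(x_i-x_j)|\ge r$ for all $i\ne j$, except with probability at most $1/n$.

Let $Q$ be the projection onto $E_q^\perp$. Paouris' inequality \cite{Paouris} states that a centered log-concave vector $X$ with covariance $B$ satisfies
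\[
(\EE|X|^p)^{1/p}\le C\big((\operatorname{tr}B)^{1/2}+p\,\|B\|^{1/2}\big)\qquad(p\ge1).
\]
Apply it to $Qx_i$ with $p=2\log n$, and use Markov's inequality. Except with probability at most $1/n$, all $|Qx_i|^2$ are at most $C$ times the left side of \eqref{eq:q}. Since $r^2/k\ge\theta_-(n)/C$, Proposition \ref{prop:det} b) applies if $c$ is small enough.
\end{proof}

\begin{example}
Let $\lambda_i=i^{-\beta}$ with $\beta>1$. By Example \ref{ex:levels}, with probability at least $1-2/n$,
\[
1\le\dim_HK\le C_\beta(\log n)^{\max\{\beta/(\beta-1),\,1+2/\beta\}}
\]
in every dimension $d$. For $\beta=2$, the decay of the Brownian spectrum, the bound is $C(\log n)^2$. The convex hull of the data has dimension $\min(d,n-1)$.
\end{example}

\begin{remark}
The collapse does not harm the rate of convergence. By the triangle inequality and minimality, $W_2^2(\hat m,\rho)\le4V(\rho)$. With \eqref{eq:sampling}, this shows that $\EE W_2^2(\hat m,\rho)$ is at most $16$ times the corresponding risk of the empirical measure.
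\end{remark}

For affinely independent data, singularity holds without any spectral decay.

\begin{proposition}
If $n\ge3$ and the data are affinely independent, then $K$ is a null set for the Lebesgue measure of their affine hull.
\end{proposition}

\begin{proof}
Use the affine coordinates $u_j=z\cdot(x_j-x_n)$, $j<n$, on the hull, and put $\tau_j=b_n-b_j$. For $z\in K$ ties have probability zero, by Lemma \ref{lem:gap}. Hence
\[
F(u):=\PP(\tau_j>u_j\text{ for all }j<n)=\PP(I=n).
\]
Since $z=\EE x_I$, this is the last barycentric coordinate of $z$. So $F$ agrees on $K$ with an affine function.

Suppose $K$ has positive measure. By Lebesgue's density theorem it contains a small homothetic copy of any finite set. In particular it contains points
\[
u,\quad u+2t\epsilon_1,\quad u+2t\epsilon_2,\quad u+2t(\epsilon_1+\epsilon_2),\quad u^*:=u+t(1,\dots,1),
\]
where $t>0$ and $\epsilon_j$ are the coordinate vectors. The alternating sum of $F$ over the first four points is zero. This says that $\tau$ a.s.\ avoids
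\[
(u_1,u_1+2t]\times(u_2,u_2+2t]\times\prod_{3\le j<n}(u_j,\infty),
\]
which is a neighborhood of $u^*$. But $\tau$ is a continuous function of $Z_2,\dots,Z_n$, and it equals $u^*$ when all these points have coordinates $u^*$. As $u^*\in K$, the vector $\tau$ visits every neighborhood of $u^*$ with positive probability. This is a contradiction.
\end{proof}

\section{Barycenters of Dirichlet priors}\label{sec:prior}

From now on $\hat m$ is the barycenter of $\Gamma_{N,\rho}$, $N\ge2$, and $\theta_\pm=\theta_\pm(N)$. The central results of the article are the following.

\begin{theorem}\label{thm:lc}
Suppose Assumption \ref{ass} holds.
\begin{itemize}
\item[a)] The measure $\hat m$ gives no mass to Borel sets of finite one-dimensional Hausdorff measure.
\item[b)] With $\eta:=c\,\theta_-/(\log N)^2$, we have $|z-z'|_\Sigma^2\ge2\eta\,|z-z'|^2$ for all $z,z'\in K$. Consequently $K$ is a Lipschitz graph over $E_q$, where $q=\#\{i:\lambda_i\ge\eta\}$.
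\end{itemize}
\end{theorem}

\begin{theorem}\label{thm:gauss}
Suppose moreover that $\rho$ is Gaussian. Then the linear span of $K$ is $E_k$ for some $k\ge2$, and
\[
\lambda_k\ge c\,\theta_-,\qquad\lambda_{k+1}\le C\,\theta_+ .
\]
\end{theorem}

\begin{corollary}
If $\rho$ is Gaussian and $\lambda_i=i^{-\beta}$ with $\beta>0$, then
\[
c_\beta\min(d,\log N)\le k\le C_\beta\min(d,\log N).
\]
For a general log-concave $\rho$ with this spectrum, $\dim_HK\le C_\beta(\log N)^{1+2/\beta}$.
\end{corollary}

\begin{proof}
Insert the bounds of Example \ref{ex:levels}. If $d\le\lceil\log N\rceil$, the upper bounds are trivial.
\end{proof}

We comment on the statements before proving them.

\begin{remark}
The omission of $\lambda_1$ from $\theta_-$ is necessary. The barycenter never collapses to a line, however small $\lambda_2/\lambda_1$ is. In contrast, for Gaussian $\rho$ it collapses to the plane $E_2$ as soon as $\lambda_3<c\lambda_2/N^6$.
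\end{remark}

\begin{remark}
The two thresholds need not be comparable for every spectrum, for instance when $d$ is fixed and $N\to\infty$. We do not claim that the factor $3$ in \eqref{eq:water} is optimal, nor that the logarithms in Theorems \ref{thm:bootstrap} and \ref{thm:lc} are. Our proofs do not cover equal weights, or the Dirichlet process with infinitely many atoms.
\end{remark}

\subsection{The probability of a near tie}
Random atoms are not uniformly separated. Two of them are rarely close, but this alone does not suffice: we need $p_z(s)=O(s)$ for arbitrarily small $s$, and close pairs might account for most near ties. The next proposition shows that they account for at most half of them.

We first describe the near ties from the point of view of a single atom, as is done in isolation lemmas \cite{BV}. Fix $z\in K$ and put $Z_1=z$. The points $Z=(Z_1,\dots,Z_N)$ are a.s.\ distinct by Proposition \ref{prop:unique}. Since $\rho$ has a density, all the optimal matchings below are a.s.\ unique.

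Let $\beta^j_l$ be the optimal value of a matching of $(Z_{l'})_{l'\ne l}$ with $(Y_{j'})_{j'\ne j}$. Let $D_l^j$ be the set of $y$ at which $l$ maximizes $Z_l\cdot y+\beta_l^j$. For $l\ge2$ put
\[
g_l^j(y):=(z-Z_l)\cdot y+\beta_1^j-\beta_l^j,\qquad g^j:=\min_{l\ge2}g_l^j,
\]
so that $D_1^j=\{g^j\ge0\}$. None of these objects depends on $Y_j$. By \eqref{eq:insert}, the following facts hold a.s.
\begin{itemize}
\item[(i)] We have $I=j$ if and only if $Y_j\in D_1^j$, and then $\gamma=g^j(Y_j)$.
\item[(ii)] If $Y_j$ is matched to $Z_l$ with $l\ge2$, then $\gamma_j=-g_l^j(Y_j)$. In that case $I=i(j,l)$, where $i(j,l)$ is the index of the partner of $z$ in the matching that defines $\beta_l^j$. This index does not depend on $Y_j$.
\end{itemize}
Moreover, Proposition \ref{prop:sampling} a) with $a=Z$ and $\nu=\rho$ gives:
\begin{itemize}
\item[(iii)] Given $Z$, the vector $(\rho(D_l^j))_{l\le N}$ is uniform on the simplex.
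\end{itemize}
We drop the superscript when $j=N$. By (i) and symmetry,
\begin{equation}\label{eq:pz}
p_z(s)=N\,\EE\,\rho(0\le g\le s).
\end{equation}

\begin{proposition}\label{prop:tie}
Under Assumption \ref{ass}, for all $z\in K$ and $s>0$,
\[
p_z(s)\le\frac{Cs}{\theta_-},\qquad\int\frac{\hat m(dz')}{|z-z'|_\Sigma}\le\frac{C\sqrt N}{\theta_-}.
\]
\end{proposition}

\begin{proof}
Put $u(s):=\int\min(1,s/|z-z'|_\Sigma)\,\hat m(dz')$. We first show that
\begin{equation}\label{eq:lower}
u(s)\le20\sqrt N\,p_z(s).
\end{equation}
Write $w_l=\rho(D_l)$, $\underline w=\min(w_1,w_2)$, $v=z-Z_2$, $\sigma=|v|_\Sigma$ and $g_2(y)=v\cdot y-t_0$. Since $D_1\subseteq\{g_2\ge0\}$, Chebyshev's inequality gives $t_0\le\sigma/\sqrt{\underline w}$. It also gives $v\cdot y\ge-2\sigma/\sqrt{\underline w}$ outside a set of $\rho$-measure at most $\underline w/4$. On $D_2$ we have $g=g_2$. Thus $f(t):=\rho(g\ge t)$ satisfies
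\[
f(0)=w_1,\qquad f(-T)\ge w_1+\tfrac34\underline w,\qquad\text{where }T:=3\sigma/\sqrt{\underline w}.
\]
The function $g$ is concave, so $f$ is log-concave by Pr\'ekopa's theorem. With $\alpha=3\underline w/(4w_1)\le3/4$, this yields $f(s)\le w_1(1+\alpha)^{-s/T}$. Since $t\mapsto1-(1+\alpha)^{-t}$ is increasing and concave,
\[
f(0)-f(s)\ge\frac{w_1\alpha}{1+\alpha}\min\Big(1,\frac sT\Big)\ge\frac17\,\underline w^{3/2}\min\Big(1,\frac s\sigma\Big).
\]
By (iii), $\EE[\underline w\,|Z]=1/(2N)$, so $\EE[\underline w^{3/2}|Z]\ge(2N)^{-3/2}$. Now \eqref{eq:pz} gives \eqref{eq:lower}.

Next take $k,r$ from Lemma \ref{lem:lc} a). By (ii), the event $\{\gamma\le s,\ |P_k(Y_J-Y_I)|<r\}$ is a.s.\ contained in the union, over $j\in[N]$ and $l\ge2$, of the events
\[
\big\{|g_l^j(Y_j)|\le s,\ \ |P_k(Y_j-Y_{i(j,l)})|<r\big\}.
\]
Condition each of these on everything except $Y_j$ and apply that lemma. The union has probability at most $u(s)/(40N)$, which is at most $p_z(s)/2$ by \eqref{eq:lower}. Together with Lemma \ref{lem:gap}, we get
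\[
p_z(s)\le\frac{p_z(s)}2+\frac{7ks}{r^2}.
\]
This proves the first bound. For the second, divide \eqref{eq:lower} by $s$ and let $s\downarrow0$.
\end{proof}

\subsection{Log-concave base measures}

\begin{proof}[Proof of Theorem \ref{thm:lc}]
By Proposition \ref{prop:tie}, $\iint|z-z'|^{-1}\hat m(dz)\hat m(dz')<\infty$. Sets of finite one-dimensional Hausdorff measure have zero capacity for this kernel \cite[Theorem 8.7]{Mattila}. This proves a).

For b), let $z,z+h\in K$ with $h\ne0$, and let $T=\tau|h|_\Sigma$ with $\tau>0$. We claim that a.s.
\begin{equation}\label{eq:split}
\begin{split}
\max_j\{h\cdot(Y_j-Y_I)-\gamma_j\}\le{}&(2T-\gamma)_+\\
&+\sum_{j}\sum_{l\ge2}\big(2|h\cdot Y_j|-|g_l^j(Y_j)|\big)_+\mathbf 1_{\{|h\cdot Y_j|>T\}}.
\end{split}
\end{equation}
Let $j^*$ attain the maximum. We may assume $j^*\ne I$. Choose $j\in\{I,j^*\}$ with the larger value of $|h\cdot Y_j|$, so that the maximum is at most $2|h\cdot Y_j|-\gamma_{j^*}$. If $|h\cdot Y_j|\le T$, the first term on the right suffices. Otherwise the sum does, because $\gamma_{j^*}\ge|g_l^j(Y_j)|$ for some $l$, by (i) if $j=I$ and by (ii) if $j=j^*$.

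Take expectations in \eqref{eq:split}. The left side gives $|h|^2/2$ by Lemma \ref{lem:opt}. By Lemma \ref{lem:lc} b) and Proposition \ref{prop:tie},
\begin{align*}
\tfrac12|h|^2&\le\int_0^{2T}p_z(s)\,ds+CN^2e^{-c\tau}|h|_\Sigma^2\int\frac{\hat m(dz')}{|z-z'|_\Sigma}\\
&\le\frac{C|h|_\Sigma^2}{\theta_-}\big(\tau^2+N^{5/2}e^{-c\tau}\big).
\end{align*}
Taking $\tau$ to be a large multiple of $\log N$ gives $|h|_\Sigma^2\ge2\eta|h|^2$. Since $|h|^2_\Sigma\le\lambda_1|P_qh|^2+\eta|h|^2$, we conclude that $|h|^2\le(\lambda_1/\eta)|P_qh|^2$.
\end{proof}

\subsection{Gaussian base measures}

\begin{proof}[Proof of Theorem \ref{thm:gauss}]
\emph{Step 1: the span of $K$ is some $E_k$.} By uniqueness, $\hat m$ is invariant under each reflection $e_i\mapsto-e_i$. So the span of $K$ is spanned by some of the $e_i$. Suppose that it contains $e_{i'}$ but not $e_i$, with $i<i'$. Consider the map
\[
z\mapsto z+(z\cdot e_{i'})\big((\lambda_{i'}/\lambda_i)^{1/2}e_i-e_{i'}\big).
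\]
On $e_i^\perp$ it preserves the inner product defined by $\Sigma$ and does not increase $|z|$. It therefore preserves the law of the Gaussian array $(z_l\cdot Y_j)_{l,j}$ for any $z_1,\dots,z_N\in K$. By \eqref{eq:sampling}, the image of $\hat m$ is a different barycenter, which is impossible. Hence the span is $E_k$. Since $K$ is bounded, Theorem \ref{thm:lc} a) gives $k\ge2$.

\smallskip
\emph{Step 2: $\lambda_k\ge c\theta_-$.} Let $M=\max_{z\in K}|z\cdot e_k|>0$. For $z\in K$ define
\[
H(t):=N\,\EE\,\rho(y:\ y+te_k\in D_1)=\EE\exp\Big(\frac{t\,Y_I\cdot e_k}{\lambda_k}-\frac{t^2}{2\lambda_k}\Big),
\]
where we used the Gaussian shift formula and (i). Thus $H(0)=1$, and $H'(0)=z\cdot e_k/\lambda_k$ by Lemma \ref{lem:opt}. All the $Z_l$ lie in $K$, so $|g(y+te_k)-g(y)|\le2M|t|$. By \eqref{eq:pz} and Proposition \ref{prop:tie},
\[
H(t)\ge1-p_z(2M|t|)\ge1-CM|t|/\theta_-\qquad(t\in\R).
\]
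Hence $|z\cdot e_k|/\lambda_k\le CM/\theta_-$. Maximizing over $z\in K$ proves the claim.

\smallskip
\emph{Step 3: an upper bound on the boundaries of the cells.} It remains to bound $\lambda:=\lambda_{k+1}$ when $k<d$. Since $K\subseteq E_k$, the variables $I,J,\gamma$ are independent of the coordinates $Y_j\cdot e_{k+1}$. Apply Lemma \ref{lem:gap} to the projection onto $e_{k+1}$, with $r=\sqrt\lambda$. A standard normal variable exceeds $1/\sqrt2$ in absolute value with probability greater than $7/15$, so
\begin{equation}\label{eq:unused}
p_z(s)\le15s/\lambda\qquad(z\in K).
\end{equation}

We now let $Z_1$ be random as well, with law $\hat m$ and independent of the rest. Only the projections $P_kY_j$ affect the matchings. We therefore work in $E_k=\R^k$, and keep the letters $\rho,\Sigma,Y_j$ for the projected objects. Put
\[
a_{ll'}:=\int_{D_l\cap D_{l'}}\rho\,d\mathcal H^{k-1}\qquad(l\ne l').
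\]
By (iii) all the cells have nonempty interior. Up to $\mathcal H^{k-1}$-null sets, the boundary of $D_l$ is thus the disjoint union of the faces $D_l\cap D_{l'}$, with outer normals parallel to $Z_{l'}-Z_l$. Near a point that belongs only to $D_1$ and $D_l$, we have $g=g_l$. It follows that
\[
\liminf_{s\downarrow0}\frac{\rho(0\le g\le s)}s\ge\sum_{l\ge2}\frac{a_{1l}}{|Z_1-Z_l|}.
\]
By Fatou's lemma, \eqref{eq:pz}, \eqref{eq:unused} and exchangeability,
\begin{equation}\label{eq:minus}
\EE\sum_{l\ne l'}\frac{a_{ll'}}{|Z_l-Z_{l'}|}\le\frac{15}\lambda,
\end{equation}
the sum being over ordered pairs.

Since $\nabla\rho(y)=-\Sigma^{-1}y\,\rho(y)$, the divergence theorem gives
\[
\sum_{l\ne l'}a_{ll'}|Z_l-Z_{l'}|=2\sum_lZ_l\cdot\Sigma^{-1}\!\int_{D_l}y\,\rho(dy).
\]
By (i) and Lemma \ref{lem:opt}, $N\,\EE[\int_{D_1}y\,\rho(dy)\,|\,Z_1]=\EE[Y_I|Z_1]=Z_1$. Moreover $Y_I$ has law $\rho$, because the $Z_l$ are exchangeable. Jensen's inequality therefore yields
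\begin{equation}\label{eq:plus}
\EE\sum_{l\ne l'}a_{ll'}|Z_l-Z_{l'}|=2\,\EE[Z_1\cdot\Sigma^{-1}Z_1]\le2\,\EE[Y_I\cdot\Sigma^{-1}Y_I]=2k.
\end{equation}
Let $R_l$ be the total variation of the distributional gradient of $\rho\mathbf 1_{D_l}$, so that $R_l=\sum_{l'\ne l}a_{ll'}+\int_{D_l}|\Sigma^{-1}y|\,\rho(dy)$. By \eqref{eq:minus}, \eqref{eq:plus} and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:perimeter}
\EE\sum_lR_l\le\sqrt{30k/\lambda}+\Big(\sum_{i\le k}\lambda_i^{-1}\Big)^{1/2}\le7\sqrt{k/\lambda}.
\end{equation}

\smallskip
\emph{Step 4: $\lambda_{k+1}\le C\theta_+$.} Let $\mathcal E=\{y\in\R^k:y\cdot\Sigma^{-1}y\le4k\}$. Then $\rho(\mathcal E)\ge3/4$ and
\[
\vol(\mathcal E)^{1/k}=2\sqrt k\,\omega_k^{1/k}(\lambda_1\cdots\lambda_k)^{1/(2k)}.
\]
The sharp $L^1$ Sobolev inequality and H\"older's inequality give
\[
\vol(D_l\cap\mathcal E)^{1/k}R_l\ge k\,\omega_k^{1/k}\rho(D_l\cap\mathcal E).
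\]
At most $N/32$ cells have $\vol(D_l\cap\mathcal E)>32\vol(\mathcal E)/N$. By (iii), $\EE\sum_l\rho(D_l)^2=2/(N+1)$, so by the Cauchy--Schwarz inequality their expected total mass is at most $1/4$. The other cells thus have expected mass at least $1/2$ inside $\mathcal E$. Summing over them,
\[
\EE\sum_lR_l\ge\frac k2\Big(\frac{\omega_kN}{32\vol(\mathcal E)}\Big)^{1/k}\ge\frac{\sqrt k}{128}\Big(\frac{N^2}{\lambda_1\cdots\lambda_k}\Big)^{1/(2k)}\ge\frac{\sqrt k}{128\sqrt{\theta_+}}.
\]
Comparison with \eqref{eq:perimeter} gives $\lambda\le C\theta_+$, which concludes the proof.
\end{proof}

\appendix

\section{The counting lemma}\label{app:count}

\begin{proof}[Proof of Lemma \ref{lem:count}]
Let $\sigma_i:S\to[N]\setminus\{i\}$ be the matching with value $b_i=b_i(S)$. We first show that
\begin{equation}\label{eq:incell}
z_l\in C_{\sigma_i(l)}(S)\qquad\text{for all }l\in S,\ i\in[N].
\end{equation}
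Put $j_0=\sigma_i(l)$ and let $j\in[N]$. Superpose $\sigma_i$ and $\sigma_j$, add an edge $(l,j)$, and delete one edge $(l,j_0)$. In the resulting bipartite multigraph every vertex has degree two, except the atoms $i$ and $j_0$, which have degree one. It consists of even cycles and one even path from $i$ to $j_0$. Coloring edges alternately splits it into two matchings of $S$, one missing $i$ and one missing $j_0$. Hence
\[
b_i+b_j+z_l\cdot a_j-z_l\cdot a_{j_0}\le b_i+b_{j_0},
\]
which is \eqref{eq:incell}. Applying \eqref{eq:incell} to $\sigma_i$ and to $\sigma_{j_0}$ shows that each point of $S$ lies in at least two cells. By genericity, each of the other points lies in exactly one. So $\kappa(S)$ has sum $L-N+1$, and the cells determine $S$.

Suppose $\kappa(S)=\kappa(S')=\kappa$, and let $U$ be the set of $j$ that maximize $b_j(S')-b_j(S)$. Assume $U\ne[N]$. If a point lies in an $S$-cell with index in $U$, then all the $S'$-cells containing it have indices in $U$. By \eqref{eq:incell} for $S$ with some $i\notin U$, at least $\sum_{j\in U}\kappa_j+|U|$ of the points have the first property. By \eqref{eq:incell} for $S'$ with some $i\in U$, at most $\sum_{j\in U}\kappa_j+|U|-1$ have the second. This is a contradiction.

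Thus $U=[N]$, the cells coincide, and $S=S'$. The map is injective between two sets with $\binom L{N-1}$ elements, so it is bijective.
\end{proof}

\section{Two estimates for log-concave measures}\label{app:logconcave}

Linear images of log-concave measures are log-concave. We use two further facts.
\begin{enumerate}
\item There is a universal $C_0\ge1$ such that every log-concave density on $\R^m$ with covariance $B$ is bounded by $C_0^m(\det B)^{-1/2}$. This is the slicing theorem \cite{KL}. For Gaussian densities it is immediate.
\item Every log-concave density on $\R^2$ with mean zero and identity covariance is bounded by $Ce^{-c|\xi|}$ at $\xi$; see \cite[Theorem 2]{KS}.
\end{enumerate}

\begin{proof}[Proof of Lemma \ref{lem:lc}]
Let $X$ have law $\rho$.

a) Let $k$ attain the maximum defining $\theta_-(N)$. Put $r^2=c_0(k-1)\theta_-(N)$, where $(2\pi ec_0)^{1/2}=1/(80C_0^2)$. Choose a subspace $F\subseteq E_k$ of dimension $k-1$ orthogonal to $\Sigma v$. Then $P_FX$ and $v\cdot X$ are uncorrelated. By interlacing, the covariance of $P_FX$ on $F$ has determinant at least $\lambda_2\cdots\lambda_k$.

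Apply fact (1) to $P_FX$ and to the pair $(P_FX,v\cdot X)$. The measure to be estimated is at most
\[
2C_0^k\,\frac{\omega_{k-1}r^{k-1}}{(\lambda_2\cdots\lambda_k)^{1/2}}\,\min\Big(1,\frac s{|v|_\Sigma}\Big).
\]
Since $\omega_m\le(2\pi e/m)^{m/2}$, the prefactor is at most $2C_0^k(80C_0^2)^{-(k-1)}N^{-3}\le1/(40N^3)$.

b) As $d\ge2$, there is a linear image $\xi\in\R^2$ of $X$, with identity covariance, such that $v\cdot X=|v|_\Sigma\,\xi_1$ and $|h\cdot X|\le|h|_\Sigma|\xi|$. Consider the annulus $m-1\le|\xi|<m$, with $m\ge1$ an integer. It contributes to the integral only if $m>\tau$. On it, the integrand is at most $2m|h|_\Sigma$, and vanishes outside a strip of width $4m|h|_\Sigma/|v|_\Sigma$. That strip meets the annulus in an area of at most $8m^2|h|_\Sigma/|v|_\Sigma$. By fact (2), the integral is at most
\[
\frac{C|h|_\Sigma^2}{|v|_\Sigma}\sum_{m>\tau}m^3e^{-cm},
\]
and the claim follows after decreasing $c$.
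\end{proof}

\end{document}
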